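# A complete representation theorem for belief and plausibility on concepts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frittella, Manoorkar, Palmigiano, Tzimoulis and Wijnberg represented the belief and plausibility induced by a mass function on a finite concept lattice as inner and outer measures, along an embedding that preserves meets. We determine which pairs of functions can be so represented along an embedding that preserves meets, joins and bounds. On any nontrivial concept lattice, finite or infinite, they are exactly the pairs formed by a completely monotone capacity and a completely alternating capacity above it. In the finite case, with $r$ and $s$ focal elements, it suffices to add $r+s$ objects and $r+s$ features to the given context, and this is optimal in the worst case for all $r,s\ge2$. On a finite context in which no object has every feature, the pairs induced by mass functions all have such a representation if and only if the concept lattice is pseudocomplemented.

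## 1 Introduction

*Belief functions as inner measures.* Dempster-Shafer theory [5, 15] describes the evidence for an event by two numbers, its belief and its plausibility. A probability measure defined on only some events also yields two numbers, the inner and the outer measure. Fagin and Halpern [6] showed that on finite sets these descriptions have the same scope. In the algebraic form of their result [9, Theorem 2.2], every belief function becomes an inner measure once the algebra of events is embedded in a larger one. The embedding is Boolean, so it respects all logical relations between events.

*Evidence about concepts.* In formal concept analysis [11], events are replaced by the concepts of a database, which form a lattice that need not be distributive. Frittella et al. [9, Theorem 3.4] carried the representation over to this setting. Given a mass function $\mathsf m$ on a finite concept lattice, they construct a conceptual probability space and a meet-preserving embedding $h$ with $\mathsf{bel}_{\mathsf m}=\mu_*\circ h$ and $\mathsf{pl}_{\mathsf m}=\mu^*\circ h$. Their embedding, $c\mapsto(c\wedge d)_d$, preserves joins only when the lattice is distributive. Thus the least common generalization of two concepts may change in the passage to the probability space.

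*Results.* We characterize the pairs $(\beta,\pi)$ that are represented along a lattice embedding, that is, one preserving meets, joins and bounds.

- On any nontrivial concept lattice, such a representation exists if and only if $\beta$ is a belief function, $\pi$ is a plausibility function in the sense of inequality (2) below, and $\beta\le\pi$. Infinite meets and joins can be preserved too, exactly when $\beta$ is continuous from above and $\pi$ from below along directed sets (Theorem 3.3).
- In the finite case, if $\beta$ and $\pi$ have $r$ and $s$ focal elements, it suffices to add $r+s$ objects and $r+s$ features to the database. For all $r,s\ge2$ this bound is attained (Proposition 3.6).
- In the setting of [9], assuming that no object has every feature, joins can be preserved exactly when $\mathsf{pl}_{\mathsf m}$ satisfies (2). This holds for every $\mathsf m$ exactly when the lattice is pseudocomplemented. The meet-preserving representation itself needs only $r+1$ new objects and features (Theorem 3.5), whereas [9] takes a copy of the feature set for each concept.
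- Preserving joins can force a non-modular probability space even when the given lattice is finite and modular (Proposition 3.7).

*Related work.* Belief functions on finite lattices and their Möbius inversion are studied in [12, 14, 18]. We define plausibility functions on lattices as in [1], and we describe inner and outer measures through adjoints as in [4, 9]. Writing a belief function as the measure of a meet-preserving map is Shafer's idea of an allocation of probability [16]. Conjugate pairs of such maps on Boolean algebras are the interval structures of [17].

Our argument has two steps. The first couples $\beta$ with $\pi$. On finite Boolean algebras this is the known criterion for two belief functions to have a conflict-free joint mass [2, 3], and related couplings on finite lattices appear in [14, Section 4]. The second step glues the lattice to a Boolean algebra, in the manner of Jónsson's amalgamation [13] and of the bonds between contexts in [11]. To our knowledge the resulting characterization and bounds are new.

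*Structure of the paper.* Section 2 constructs the coupling. Section 3 proves the representation theorem, algebraically in general and by an explicit context in the finite case. It then treats mass functions and optimality. Sections 4 and 5 apply the results to the two databases considered in [9].

## 2 Order-theoretic analysis

Throughout, lattices are bounded and $\bot\ne\top$. A *lattice embedding* is an injective map preserving $\wedge,\vee,\bot,\top$. It is *complete* if it preserves all meets and joins. We write ${\downarrow}c$ and ${\uparrow}c$ for the sets of elements below and above $c$. Directed sets are nonempty. A *distribution* is a finitely supported probability distribution.

*Belief, plausibility and mass functions.* A *capacity* on a lattice $L$ is a monotone map $L\to[0,1]$ sending $\bot$ to $0$ and $\top$ to $1$. A capacity $\beta$ is a *belief function* (or completely monotone) if, for all $k\ge1$ and $c_1,\dots,c_k\in L$,

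$$\beta(c_1\vee\dots\vee c_k)\ \ge\sum_{\varnothing\ne J\subseteq\{1,\dots,k\}}(-1)^{|J|+1}\,\beta\Big(\bigwedge_{l\in J}c_l\Big).\tag{1}$$

A capacity $\pi$ is a *plausibility function* (or completely alternating) if, likewise,

$$\pi(c_1\wedge\dots\wedge c_k)\ \le\sum_{\varnothing\ne J\subseteq\{1,\dots,k\}}(-1)^{|J|+1}\,\pi\Big(\bigvee_{l\in J}c_l\Big).\tag{2}$$

Equivalently, $1-\pi$ is a belief function on the order dual of $L$. We call $(\beta,\pi)$ *admissible* if $\beta$ is a belief function, $\pi$ is a plausibility function, and $\beta\le\pi$.

If $m$ is a distribution on $L$ with $m(\bot)=0$, then $c\mapsto m({\downarrow}c)$ is a belief function, since the right side of (1) equals $m(\bigcup_l{\downarrow}c_l)$. Dually, if $n$ is a distribution with $n(\top)=0$, then $c\mapsto1-n({\uparrow}c)$ is a plausibility function. The converse is well known for finite lattices [14, 18]. We need the following local form of it.

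**Lemma 2.1.** *Let $\beta$ be a belief function and $\pi$ a plausibility function on $L$. Let $M,N\subseteq L$ be finite sets containing $\bot$ and $\top$, with $M$ closed under $\wedge$ and $N$ closed under $\vee$. There are unique distributions $m$ on $M$ and $n$ on $N$ such that*

$$m({\downarrow}c)=\beta(c)\quad(c\in M),\qquad n({\uparrow}c)=1-\pi(c)\quad(c\in N).$$

*Moreover, $m({\downarrow}c)\le\beta(c)$ and $n({\uparrow}c)\le1-\pi(c)$ for every $c\in L$.*

*Proof.* By duality it suffices to treat $m$. The equations determine a unique real function $m$ on $M$ by recursion. It has $m(\bot)=0$ and total sum $1$. Suppose that $c_1,\dots,c_k\in M$ lie below $c\in L$. Since $M$ is closed under meets, inclusion-exclusion shows that $m(\bigcup_l{\downarrow}c_l)$ is the right side of (1). Hence

$$m\Big(\bigcup_l{\downarrow}c_l\Big)\le\beta(c_1\vee\dots\vee c_k)\le\beta(c).$$

For $c\in M\setminus\{\bot\}$, taking all elements of $M$ strictly below $c$ gives $m(c)\ge0$. For arbitrary $c\in L$, taking all elements of $M$ below $c$ gives $m({\downarrow}c)\le\beta(c)$. ∎

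When $L$ is finite and $M=N=L$, we call $m$ the *mass function* of $\beta$ and $n$ the *dual mass function* of $\pi$. The members of their supports are the *focal elements* of $\beta$ and $\pi$.

*Coupling belief with plausibility.* Put $W:=\{(f,g)\in L\times L\mid f\not\le g\}$, and define $i_0,j_0:L\to\mathcal P(W)$ by

$$i_0(c):=\{(f,g)\in W\mid f\le c\},\qquad j_0(c):=\{(f,g)\in W\mid c\not\le g\}.$$

A pair $(f,g)$ can be read as a piece of evidence that confirms everything above $f$ and refutes everything below $g$. The condition $f\not\le g$ says that nothing is both confirmed and refuted, so $i_0(c)\subseteq j_0(c)$. Both maps preserve the bounds, $i_0$ preserves meets, and $j_0$ preserves joins.

**Lemma 2.2.** *Let $m,n$ be distributions on $L$, with supports of sizes $r,s$, such that $m({\downarrow}c)+n({\uparrow}c)\le1$ for all $c\in L$. Then some distribution $w$ on $W$ has marginals $m,n$ and is supported on at most $r+s-1$ pairs.*

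*Proof.* We use the supply-demand theorem [10]: for a relation $R$ between the two supports, a distribution on $R$ with marginals $m,n$ exists if $m(U)\le n(R[U])$ for every subset $U$ of the support of $m$. Take $R$ to be $\not\le$ and put $c:=\bigvee U$. An element $g$ of the support of $n$ lies outside $R[U]$ exactly when $c\le g$. Therefore

$$m(U)\le m({\downarrow}c)\le1-n({\uparrow}c)=n(R[U]).$$

So $w$ exists. Choose it with minimal support, and regard that support as a bipartite graph on $r+s$ vertices. If the graph had a cycle, we could alternately raise and lower the weights along it until one vanished, without changing the marginals. Hence it is a forest, and has at most $r+s-1$ edges. ∎

By a *measure* on a complete Boolean algebra we mean a finitely additive probability $\nu$ with $\nu(\bigvee D)=\sup\nu(D)$ for every up-directed $D$. Such a measure is countably additive, and satisfies $\nu(\bigwedge D)=\inf\nu(D)$ for down-directed $D$. It is *strictly positive* if it vanishes only at $\bot$.

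We recall a standard fact [8, §§321–322]. Every finitely additive probability on a Boolean algebra factors as $\nu\circ q$, where $q$ is a Boolean homomorphism into a complete Boolean algebra and $\nu$ is a strictly positive measure on it. (One extends the probability from the clopen sets of the Stone space to the $\sigma$-algebra they generate, and divides by the null sets.)

**Proposition 2.3.** *Let $(\beta,\pi)$ be admissible on a lattice $L$. There are a complete Boolean algebra $\mathbb B$, a strictly positive measure $\nu$ on it, and bound-preserving maps $i\le j:L\to\mathbb B$, such that $i$ preserves $\wedge$, $j$ preserves $\vee$, $\beta=\nu\circ i$ and $\pi=\nu\circ j$.*

*Proof.* The finitely additive probabilities $w$ on $\mathcal P(W)$ form a compact subset of $[0,1]^{\mathcal P(W)}$. For each $c\in L$, the conditions

$$w(i_0(c))=\beta(c),\qquad w(j_0(c))=\pi(c)\tag{3}$$

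define a closed subset of it.

Given a finite $S\subseteq L$, let $M$ and $N$ be the closures of $S\cup\{\bot,\top\}$ under $\wedge$ and under $\vee$ respectively. Both are finite. The distributions of Lemma 2.1 satisfy

$$m({\downarrow}c)+n({\uparrow}c)\le\beta(c)+1-\pi(c)\le1\qquad(c\in L).$$

Lemma 2.2 therefore gives a $w$ satisfying (3) for all $c\in S$. By compactness, some $w$ satisfies (3) for all $c\in L$. Factor it as $\nu\circ q$ and set $i:=q\circ i_0$ and $j:=q\circ j_0$. ∎

## 3 Admissible pairs and conceptual probability spaces

### 3.1 Preliminaries and definitions

*Formal contexts.* We use the notation of [9]. A *formal context* $\mathbb P=(A,X,I)$ consists of a set $A$ of objects, a set $X$ of features, and a relation $I\subseteq A\times X$. For $B\subseteq A$, the set $B^\uparrow$ consists of the features shared by all objects in $B$. For $Y\subseteq X$, the set $Y^\downarrow$ consists of the objects having all features in $Y$.

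A *concept* $c$ has an *extension* $[\![c]\!]\subseteq A$ and an *intension* $(\![c]\!)\subseteq X$, with $[\![c]\!]^\uparrow=(\![c]\!)$ and $(\![c]\!)^\downarrow=[\![c]\!]$. Ordered by inclusion of extensions, the concepts form a complete lattice $\mathbb P^+$. Meets are computed by intersecting extensions, and joins by intersecting intensions.

We call $\mathbb P$ *finite* if $\mathbb P^+$ is finite. Adding one object or one feature at most doubles the number of concepts, so it preserves finiteness.

**Definition 3.1** ([9]). A *conceptual DS-structure* $(\mathbb P,\mathsf m)$ is a finite context with a distribution $\mathsf m$ on $\mathbb P^+$, such that $\mathsf m(\bot)=0$ if $[\![\bot]\!]=\varnothing$. It induces the maps

$$\mathsf{bel}_{\mathsf m}(c):=\sum_{d\le c}\mathsf m(d),\qquad\mathsf{pl}_{\mathsf m}(c):=\sum_{[\![d\wedge c]\!]\ne\varnothing}\mathsf m(d).$$

Despite its name, $\mathsf{pl}_{\mathsf m}$ need not satisfy (2); see Section 4.

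**Definition 3.2.** A *conceptual probability space* $(\mathbb P',\mathbb A,\mu)$ consists of a context $\mathbb P'$, a complete Boolean algebra $\mathbb A$ with a complete lattice embedding $e:\mathbb A\to\mathbb P'^+$, and a measure $\mu$ on $\mathbb A$. Let $\iota,\gamma:\mathbb P'^+\to\mathbb A$ be the adjoints of $e$, so that

$$b\le\iota(k)\iff e(b)\le k,\qquad\gamma(k)\le b\iff k\le e(b).$$

The *inner* and *outer measures* are $\mu_*:=\mu\circ\iota$ and $\mu^*:=\mu\circ\gamma$.

A *representation* of a pair of maps $\beta,\pi:\mathbb P^+\to[0,1]$ is such a space together with an injective map $h:\mathbb P^+\to\mathbb P'^+$ satisfying $\beta=\mu_*\circ h$ and $\pi=\mu^*\circ h$. It is a *lattice representation* if $h$ is a lattice embedding, and it is *finite* if $\mathbb P'$ is.

For finite $\mathbb P'$ these are the spaces of [9]. In the infinite case, completeness of $e$ ensures that the adjoints exist.

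### 3.2 Representing admissible pairs

**Theorem 3.3.** *Let $\mathbb P$ be a formal context with at least two concepts, and let $\beta,\pi:\mathbb P^+\to[0,1]$.*

*(a) The pair $(\beta,\pi)$ has a lattice representation if and only if it is admissible.*

*(b) It has one in which $h$ is complete if and only if it is admissible, $\beta(\bigwedge D)=\inf\beta(D)$ for every down-directed $D$, and $\pi(\bigvee D)=\sup\pi(D)$ for every up-directed $D$.*

*(c) Suppose that $\mathbb P$ is finite, $(\beta,\pi)$ is admissible, and $\beta$ and $\pi$ have $r$ and $s$ focal elements. Then there is a finite lattice representation in which $\mathbb A$ has at most $r+s$ atoms and $\mathbb P'$ arises from $\mathbb P$ by adding at most $r+s$ objects and at most $r+s$ features.*

For probability spaces on sets, the inner measure determines the outer measure. By (a), the only link between them that survives for concepts is the inequality $\beta\le\pi$, even when $\mathbb P^+$ is Boolean. Below we write $L:=\mathbb P^+$.

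**Proof of necessity in (a) and (b).** Given a lattice representation, put $i:=\iota\circ h$ and $j:=\gamma\circ h$. Both maps preserve the bounds. Since $\iota$ is a right adjoint, $i$ preserves every meet that $h$ preserves. Dually, $j$ preserves every join that $h$ preserves. Hence $\beta$ and $\pi$ are capacities, and inclusion-exclusion in $\mathbb A$ gives

$$\beta\Big(\bigvee_lc_l\Big)\ge\mu\Big(\bigvee_li(c_l)\Big)=\sum_{J\ne\varnothing}(-1)^{|J|+1}\mu\Big(\bigwedge_{l\in J}i(c_l)\Big)=\sum_{J\ne\varnothing}(-1)^{|J|+1}\beta\Big(\bigwedge_{l\in J}c_l\Big).$$

The proof of (2) is dual. From $e(i(c))\le h(c)\le e(j(c))$ we get $i\le j$, and so $\beta\le\pi$. If $h$ is complete, then $i$ preserves all meets and $j$ all joins, so the continuity conditions follow from those of $\mu$. ∎

**Algebraic proof of sufficiency in (a) and (b).** Take $\mathbb B,\nu,i,j$ from Proposition 2.3. We first add an atom of measure zero. Let $\mathbb A:=\mathbb B\times\{0,1\}$ and $\mu(b,t):=\nu(b)$. Define $\bar\imath,\bar\jmath:L\to\mathbb A$ by

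$$\bar\imath(c):=\big(i(c),[c=\top]\big),\qquad\bar\jmath(c):=\big(j(c),[c\ne\bot]\big),$$

where brackets denote truth values. Then $\bar\imath\le\bar\jmath$, the map $\bar\imath$ preserves every meet that $i$ preserves, and $\bar\jmath$ preserves every join that $j$ preserves. The new atom ensures that

$$\bar\jmath(c)\le\bar\imath(d)\quad\text{implies}\quad c\le d,\tag{4}$$

because the second coordinates force $c=\bot$ or $d=\top$.

On the disjoint union $Q:=L\sqcup\mathbb A$, let $\preceq$ agree with the given orders on $L$ and on $\mathbb A$. For $c\in L$ and $b\in\mathbb A$, set

$$b\preceq c\iff b\le\bar\imath(c),\qquad c\preceq b\iff\bar\jmath(c)\le b.$$

This relation is transitive. If $b\preceq c\preceq b'$, then $b\le\bar\imath(c)\le\bar\jmath(c)\le b'$. If $c\preceq b\preceq d$, then $c\le d$ by (4). In every other case two consecutive terms lie in the same part, and the given orders and the monotonicity of $\bar\imath,\bar\jmath$ suffice.

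Let $\mathbb P':=(Q,Q,\preceq)$. Since $\preceq$ is a preorder, each $q\in Q$ gives a concept $\eta(q):=(\{p\mid p\preceq q\},\{p\mid q\preceq p\})$, and $\eta(p)\le\eta(q)$ exactly when $p\preceq q$. Let $h$ and $e$ be the restrictions of $\eta$ to $L$ and $\mathbb A$. Both are injective, and

$$h(c)=\big({\downarrow}c\sqcup{\downarrow}\bar\imath(c),\ \ {\uparrow}c\sqcup{\uparrow}\bar\jmath(c)\big),$$

$$e(b)=\big(\{c\mid\bar\jmath(c)\le b\}\sqcup{\downarrow}b,\ \ \{c\mid b\le\bar\imath(c)\}\sqcup{\uparrow}b\big).$$

Intersecting extensions shows that $e$ preserves all meets, and that $h$ preserves every meet that $\bar\imath$ preserves. Intersecting intensions gives the dual statements. This includes empty meets and joins. Thus $e$ is a complete lattice embedding and $h$ is a lattice embedding.

We have $e(b)\le h(c)$ exactly when $b\le\bar\imath(c)$, so $\iota\circ h=\bar\imath$. Dually, $\gamma\circ h=\bar\jmath$. Therefore $\mu_*\circ h=\beta$ and $\mu^*\circ h=\pi$, which proves (a).

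Now assume the continuity conditions of (b). For down-directed $D\subseteq L$ we have $i(\bigwedge D)\le\bigwedge i(D)$, and both sides have measure $\inf\beta(D)$. They are equal because $\nu$ is strictly positive. Every meet is the down-directed meet of its finite submeets, so $i$ preserves all meets. Dually, $j$ preserves all joins. Hence $h$ is complete. ∎

**Frame-theoretic proof of (c).** We now build the space directly on $\mathbb P=(A,X,I)$, in a generality that will also serve Section 3.3.

Let $\Omega$ be a finite set disjoint from $A$ and $X$. Suppose that each $\omega\in\Omega$ carries a concept $f_\omega\in L$ and a set $B_\omega\subseteq A$ with

$$[\![\bot]\!]\subseteq B_\omega,\qquad[\![f_\omega]\!]\not\subseteq B_\omega.$$

Suppose also that some $\omega_0\in\Omega$ has $f_{\omega_0}=\top$ and $B_{\omega_0}=[\![\bot]\!]$. Define $\mathbb P':=(A\cup\Omega,\,X\cup\Omega,\,I')$ by

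$$aI'x\iff aIx,\qquad aI'\omega\iff a\in B_\omega,$$

$$\omega I'x\iff x\in(\![f_\omega]\!),\qquad\omega I'\omega'\iff\omega\ne\omega'.$$

For $c\in L$, put

$$i(c):=\{\omega\mid f_\omega\le c\},\qquad j(c):=\{\omega\mid[\![c]\!]\not\subseteq B_\omega\}.$$

The hypotheses give $i(c)\subseteq j(c)$ and $j(\bot)=\varnothing$.

**Lemma 3.4.** *There are a lattice embedding $e:\mathcal P(\Omega)\to\mathbb P'^+$ and an injective map $h:L\to\mathbb P'^+$ preserving meets and bounds, such that $\iota\circ h=i$ and $\gamma\circ h=j$. If every $B_\omega$ is the extension of a concept of $\mathbb P$, then $h$ is a lattice embedding.*

*Proof.* We use the following observation twice. Suppose that $C\times D\subseteq I'$, and that subsets $C_0\subseteq C$ and $D_0\subseteq D$ satisfy $C_0^\uparrow=D$ and $D_0^\downarrow=C$ in $\mathbb P'$. Then $D\subseteq C^\uparrow\subseteq C_0^\uparrow=D$, and dually, so $(C,D)$ is a concept. It is the least concept whose extension contains $C_0$, and the greatest whose intension contains $D_0$.

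First, set

$$h(c):=\big([\![c]\!]\cup i(c),\ \ (\![c]\!)\cup(\Omega\setminus j(c))\big).$$

Every object listed has every feature listed. For a new object and a new feature this follows from $i(c)\subseteq j(c)$, and in the other three cases it follows from the definitions. The observation applies with $C_0=[\![c]\!]$ and $D_0=(\![c]\!)$, so $h(c)$ is a concept.

The map $h$ is clearly injective. It preserves meets and $\top$ because $i$ does, and it preserves $\bot$ because $j(\bot)=\varnothing$. If $B_\omega=[\![g_\omega]\!]$ for every $\omega$, then $\Omega\setminus j(c)=\{\omega\mid c\le g_\omega\}$. Intersecting intensions then shows that $h$ preserves joins.

Next, for $U\subseteq\Omega$, let

$$A_U:=\bigcap_{\omega\notin U}B_\omega,\qquad X_U:=\bigcap_{\omega\in U}(\![f_\omega]\!),\qquad e(U):=\big(A_U\cup U,\ \ X_U\cup(\Omega\setminus U)\big),$$

with empty intersections read as $A$ and $X$ respectively. To see that every object listed has every feature listed, only $A_U\times X_U\subseteq I$ needs an argument. If $\omega_0\in U$, then $X_U\subseteq(\![\top]\!)$, whose features belong to all objects in $A$. Otherwise $A_U\subseteq[\![\bot]\!]$, whose objects have all features in $X$.

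The observation now applies with $C_0=U$ and $D_0=\Omega\setminus U$, so $e(U)$ is a concept. The map $e$ is injective and preserves the bounds. It preserves meets and joins because $A_{U\cap V}=A_U\cap A_V$ and $X_{U\cup V}=X_U\cap X_V$.

Finally, the last part of the observation gives

$$e(U)\le h(c)\iff U\subseteq i(c),\qquad h(c)\le e(U)\iff\Omega\setminus U\subseteq\Omega\setminus j(c).$$

These say that $\iota(h(c))=i(c)$ and $\gamma(h(c))=j(c)$. ∎

To prove (c), let $m$ be the mass function of $\beta$ and $n$ the dual mass function of $\pi$. Since $\beta\le\pi$, Lemma 2.2 gives a distribution $w$ with these marginals, supported on at most $r+s-1$ pairs of $W$. Let $\Omega$ consist of these pairs and $\omega_0:=(\top,\bot)$. For $\omega=(f,g)$, put $f_\omega:=f$, $B_\omega:=[\![g]\!]$ and $\mu(\{\omega\}):=w(f,g)$. Lemma 3.4 gives a lattice embedding $h$ with

$$\mu_*(h(c))=m({\downarrow}c)=\beta(c),\qquad\mu^*(h(c))=1-n({\uparrow}c)=\pi(c).$$

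Since $|\Omega|\le r+s$, Theorem 3.3 is proved. ∎

**Remark 1.** For finite $\mathbb P$ we may instead take $\Omega=W$. Then $\mathbb P'$, $\mathbb A$ and $h$ depend only on $\mathbb P$, and every admissible pair is obtained by varying $\mu$.

### 3.3 Representing conceptual DS-structures

We now return to the pair $(\mathsf{bel}_{\mathsf m},\mathsf{pl}_{\mathsf m})$ of [9]. A lattice is *pseudocomplemented* if for each $d$ there is a greatest element $d^\circ$ with $d\wedge d^\circ=\bot$. Finite distributive lattices have this property, and so do many others, such as the pentagon.

**Theorem 3.5.** *Let $\mathbb P$ be a finite context with $[\![\bot]\!]=\varnothing$, and let $(\mathbb P,\mathsf m)$ be a conceptual DS-structure in which $r$ concepts have positive mass.*

*(a) The pair $(\mathsf{bel}_{\mathsf m},\mathsf{pl}_{\mathsf m})$ has a representation in which $h$ preserves meets and bounds, and $\mathbb P'$ arises from $\mathbb P$ by adding $r+1$ objects and $r+1$ features.*

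*(b) With the same number of additions, $\mathsf{bel}_{\mathsf m}=\mu_*\circ h$ can be achieved by a lattice embedding $h$.*

*(c) The pair $(\mathsf{bel}_{\mathsf m},\mathsf{pl}_{\mathsf m})$ has a lattice representation if and only if $\mathsf{pl}_{\mathsf m}$ satisfies (2). In that case it has a finite one.*

*(d) Every conceptual DS-structure on $\mathbb P$ satisfies the condition in (c) if and only if $\mathbb P^+$ is pseudocomplemented. In that case $r+1$ new objects and $r+1$ new features suffice.*

*Proof.* Let $\Omega$ consist of one element $\omega_d$ for each concept $d$ of positive mass, together with $\omega_0$. Put $f_{\omega_d}:=d$, $\mu(\{\omega_d\}):=\mathsf m(d)$ and $\mu(\{\omega_0\}):=0$. Each such $d$ has nonempty extension. For any choice of sets $B_{\omega_d}$ not containing $[\![d]\!]$, Lemma 3.4 gives $\mu_*\circ h=\mathsf{bel}_{\mathsf m}$.

(a) Choose $B_{\omega_d}:=A\setminus[\![d]\!]$. Then $\omega_d\in j(c)$ exactly when $[\![c]\!]\cap[\![d]\!]\ne\varnothing$, so $\mu^*\circ h=\mathsf{pl}_{\mathsf m}$.

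(b) Choose $B_{\omega_d}:=\varnothing$, which is the extension of $\bot$.

(c) Since $\mathsf m(\bot)=0$, the map $\mathsf{bel}_{\mathsf m}$ is a belief function and $\mathsf{pl}_{\mathsf m}$ is a capacity above it. Admissibility thus reduces to (2), and Theorem 3.3 applies.

(d) If $\mathbb P^+$ is pseudocomplemented, choose $B_{\omega_d}:=[\![d^\circ]\!]$. Then $h$ is a lattice embedding. Moreover, $\omega_d\in j(c)$ exactly when $c\wedge d\ne\bot$, so $\mu^*\circ h=\mathsf{pl}_{\mathsf m}$.

Conversely, let $d\ne\bot$ and put all the mass on $d$. Inequality (2) gives $\mathsf{pl}_{\mathsf m}(c\vee c')\le\mathsf{pl}_{\mathsf m}(c)+\mathsf{pl}_{\mathsf m}(c')$. So the zero set $\{c\mid c\wedge d=\bot\}$ of $\mathsf{pl}_{\mathsf m}$ is closed under joins. Being finite and nonempty, it has a greatest element. For $d=\bot$ that element is $\top$. ∎

For comparison with (a), the context constructed in [9] has $\sum_{c\in\mathbb P^+}|[\![c]\!]|$ objects and $|\mathbb P^+|\cdot|X|$ features.

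**Remark 2.** If $[\![\bot]\!]\ne\varnothing$, then $\mathsf{pl}_{\mathsf m}$ is constantly $1$, so no representation preserves $\bot$. Everything else can be preserved. Add a feature that no object has. This places one new concept below all the old ones, and the resulting lattice is pseudocomplemented. Apply (d) and restrict $h$ to the old concepts. The restriction represents $(\mathsf{bel}_{\mathsf m},\mathsf{pl}_{\mathsf m})$ and preserves all meets and all nonempty joins.

### 3.4 Optimality

The three bounds in Theorem 3.3(c) are attained simultaneously, even if $\mathbb P'$ is not required to contain $\mathbb P$.

**Proposition 3.6.** *For all $r,s\ge2$ there are a context $(A,X,I)$ with $A,X$ finite and an admissible pair with $r$ and $s$ focal elements, such that in every finite lattice representation $\mathbb A$ has at least $r+s$ atoms, and $\mathbb P'$ has at least $|A|+r+s$ objects and at least $|X|+r+s$ features.*

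*Proof.* Form $L$ from a chain $\bot<z<\top$ and Boolean algebras $\mathbb B_1,\mathbb B_2$ with $r$ and $s$ atoms, by identifying the three bottoms and the three tops. Every element of $L$ is a join of atoms and a meet of coatoms. So $L$ is the concept lattice of $(A,X,\le)$, where $A$ is the set of atoms and $X$ the set of coatoms.

Fix a coatom $d$ of $\mathbb B_1$ and an atom $c$ of $\mathbb B_2$, and note that $c\not\le d$. Let $F$ consist of $z$ and the $r-1$ atoms below $d$. Let $G$ consist of $z$ and the $s-1$ coatoms above $c$. Let $m$ be uniform on $F$. Choose an irrational $\theta\in(0,1/s)$. Let $n$ give mass $\theta$ to $s-1$ elements of $G$, including $z$, and the remaining mass to the last one.

For $u\ne\bot,\top$, let $C_u$ be the set of elements comparable with $u$. Then

$$m(C_u)+n(C_u)<1.\tag{5}$$

Indeed, the sum is $1/r+\theta$ for $u=z$, at most $1-1/r$ for $u\in\mathbb B_1$, and at most $1-\theta$ for $u\in\mathbb B_2$. In particular, $\beta(u):=m({\downarrow}u)$ and $\pi(u):=1-n({\uparrow}u)$ form an admissible pair.

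Take any finite lattice representation of it. For each atom $\omega$ of $\mathbb A$, let $f_\omega$ be the least $u$ with $e(\omega)\le h(u)$, and let $g_\omega$ be the greatest $u$ with $h(u)\le e(\neg\omega)$. These exist because $h$ is a lattice embedding. We have $f_\omega\not\le g_\omega$, and

$$\omega\le\iota(h(u))\iff f_\omega\le u,\qquad\omega\le\gamma(h(u))\iff u\not\le g_\omega.$$

By the uniqueness in Lemma 2.1, $f_\omega$ and $g_\omega$ have distributions $m$ and $n$ under $\mu$.

*Atoms.* The atoms of positive measure give edges $(f_\omega,g_\omega)$ of a bipartite multigraph on $F\sqcup G$. The two sides of each component have equal, positive mass. Subsets of $F$ have rational mass, while nonempty proper subsets of $G$ have irrational mass. So the graph is connected, and at least $r+s-1$ atoms have positive measure.

No edge is $(z,z)$, so each of these atoms satisfies $f_\omega\le d$ or $c\le g_\omega$. If there were no other atoms, we would get $\gamma(h(c))\le\iota(h(d))$, hence $h(c)\le h(d)$, which is false. So $\mathbb A$ has at least $r+s$ atoms.

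*Objects.* For each atom $\omega$ of $\mathbb A$, choose an object in $[\![e(\omega)]\!]\setminus[\![\bot]\!]$. These objects are distinct, since distinct atoms meet in $\bot$.

Now let $u$ be an atom of $L$. By (5), there is an $\omega$ for which neither $f_\omega$ nor $g_\omega$ is comparable with $u$. Then $h(u)\not\le e(\neg\omega)$, so we can choose $a_u\in[\![h(u)]\!]\setminus[\![e(\neg\omega)]\!]$. This object is not in $[\![\bot]\!]$, nor in $[\![e(\omega')]\!]$ for any atom $\omega'\ne\omega$. It is not in $[\![e(\omega)]\!]$ either, because $h(u)\wedge e(\omega)\le h(u\wedge f_\omega)=\bot$. Thus it differs from all the objects chosen first. The objects $a_u$ differ from each other, because $h(u)\wedge h(u')=\bot$ for distinct atoms $u,u'$. This gives at least $|A|+r+s$ objects.

*Features.* The argument is dual. Choose one feature in $(\![e(\neg\omega)]\!)\setminus(\![\top]\!)$ for each $\omega$. For each coatom $u$ of $L$, take $\omega$ from (5) and choose a feature in $(\![h(u)]\!)\setminus(\![e(\omega)]\!)$. Since $h(u)\vee e(\neg\omega)\ge h(u\vee g_\omega)=\top$, all these features are distinct, as above. ∎

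The concept lattice constructed in [9] is a product of principal ideals of $\mathbb P^+$, so it satisfies every lattice identity that $\mathbb P^+$ satisfies. No construction with this property can preserve joins and bounds in general, even for belief alone.

**Proposition 3.7.** *Let $L$ be the finite modular lattice of subgroups of $(\mathbb Z/4\mathbb Z)^3$, and let $f:=\langle(2,0,0)\rangle$. Let $(\mathbb P',\mathbb A,\mu)$ be a conceptual probability space with $\mathbb P'^+$ modular, and let $h:L\to\mathbb P'^+$ be a lattice embedding. Then $\mu_*(h(f))=0$. In particular, $\mu_*\circ h$ is not the belief function with all its mass on $f$.*

*Proof.* The computation is an instance of the reduction of von Neumann frames (see [7]), and we give it in full. Identify $L$ with its image. Let $E_1,E_2,E_3$ be the coordinate subgroups, and put

$$P:=\langle(1,1,0)\rangle,\qquad Q:=\langle(1,0,1)\rangle,\qquad R:=\{(t_1,t_2,t_3)\mid t_2+t_3=2t_1\}.$$

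Let $a:=e(\iota(f))\le f$, let $a':=e(\neg\iota(f))$, and let $b:=a'\wedge E_1$. Modularity gives $a\vee b=E_1$, so $f\vee b=E_1$. It suffices to show that $f\le b$. Then $a\le a'$, so $a=\bot$.

Define

$$x:=E_2\wedge(b\vee P),\quad p:=P\wedge(b\vee E_2),\quad y:=E_3\wedge(b\vee Q),\quad q:=Q\wedge(b\vee E_3).$$

Since $b\le E_2\vee P$, modularity shows that $b\vee x$, $b\vee p$ and $p\vee x$ all equal $(b\vee E_2)\wedge(b\vee P)$. Likewise $b\vee y=b\vee q=q\vee y$. It follows that $q\vee x\vee y$ and $p\vee q\vee x$ both equal $b\vee x\vee y$, which lies above $p$. Next put

$$v:=(p\vee y)\wedge(q\vee x),\qquad w:=(p\vee q)\wedge(x\vee y).$$

Both lie below $R$, since

$$v\le(P\vee E_3)\wedge(Q\vee E_2)=\langle(1,1,1)\rangle,\qquad w\le(P\vee Q)\wedge(E_2\vee E_3)=\langle(0,1,-1)\rangle.$$

By modularity,

$$w\vee x=(p\vee q\vee x)\wedge(x\vee y)=x\vee y,\qquad v\vee y=(p\vee y)\wedge(q\vee x\vee y)=p\vee y.$$

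So $R\vee x$ lies above $y$, hence above $p$, and hence above $b$. Also $f\le R$, because $4=0$. Therefore $E_1=f\vee b\le R\vee x$.

Now $(1,2,0)\in R$ and $R\wedge E_2=\bot$, so

$$\langle(0,2,0)\rangle\le(R\vee E_1)\wedge E_2\le(R\vee x)\wedge E_2=x\le b\vee P.$$

Since $(2,2,0)\in P$ and $P\wedge E_1=\bot$, we conclude that $f\le(b\vee P)\wedge E_1=b$. ∎

## 4 Example: preferences

The first movie database of [9, Section 4] has three movies $a_1,a_2,a_3$, where $a_k$ has the single feature $x_k$. Its concept lattice consists of $\bot$, $\top$ and three atoms $c_k=(\{a_k\},\{x_k\})$.

For a capacity $\pi$, the equations $n({\uparrow}c)=1-\pi(c)$ give $n(c_k)=1-\pi(c_k)$ and $n(\bot)=\sum_k\pi(c_k)-2$. So $\pi$ is a plausibility function exactly when $\sum_k\pi(c_k)\ge2$. Since $\sum_k\mathsf{pl}_{\mathsf m}(c_k)=1+2\mathsf m(\top)$, the pair $(\mathsf{bel}_{\mathsf m},\mathsf{pl}_{\mathsf m})$ has a lattice representation exactly when $\mathsf m(\top)\ge1/2$.

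Alice's preference in that example, $\mathsf m(c_1)=0.9$ and $\mathsf m(\top)=0.1$, fails this test. Thus "meet-preserving embedding" cannot simply be replaced by "lattice embedding" in [9, Theorem 3.4].

Her belief function can, however, be paired with any plausibility function above it. Take $\pi(c_1)=1$ and $\pi(c_2)=\pi(c_3)=0.55$. The coupling gives weight $0.45$ to each of $\omega_2=(c_1,c_2)$ and $\omega_3=(c_1,c_3)$, and weight $0.1$ to $\omega_0=(\top,\bot)$. The context of Lemma 3.4 is:

| | $x_1$ | $x_2$ | $x_3$ | $\omega_0$ | $\omega_2$ | $\omega_3$ |
|---|---|---|---|---|---|---|
| $a_1$ | × | | | | | |
| $a_2$ | | × | | | × | |
| $a_3$ | | | × | | | × |
| $\omega_0$ | | | | | × | × |
| $\omega_2$ | × | | | × | | × |
| $\omega_3$ | × | | | × | × | |

Here $h(c_1)=(\{a_1,\omega_2,\omega_3\},\{x_1\})$ has inner measure $0.9$, and $h(c_2)=(\{a_2\},\{x_2,\omega_2\})$ has outer measure $0.55$.

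## 5 Example: categorization

The music database of [9, Section 5] has three songs $a,b,c$. Apart from $\bot$ and $\top$, its categories have extensions $a$, $b$, $c$, $ab$ and $bc$, which we use as subscripts. Solving $n({\uparrow}u)=1-\mathsf{pl}_{\mathsf m}(u)$ gives $n_\top=n_b=0$ and

$$n_{ab}=\mathsf m_c,\quad n_{bc}=\mathsf m_a,\quad n_a=\mathsf m_b+\mathsf m_{bc},\quad n_c=\mathsf m_b+\mathsf m_{ab},\quad n_\bot=\mathsf m_\top-\mathsf m_b.$$

By Lemma 2.1 and Theorem 3.5(c), a lattice representation exists exactly when $\mathsf m_\top\ge\mathsf m_b$.

The three users in that example have $(\mathsf m_\top,\mathsf m_b)$ equal to $(0.8,0)$, $(0.4,0)$ and $(0.2,0.2)$. So each user's evidence has a lattice representation. Their combination by the Dempster-Shafer rule has $\mathsf m_\top=8/69$ and $\mathsf m_b=20/69$, so it has none.

## 6 Conclusion

Inequalities (1) and (2), together with $\beta\le\pi$, describe exactly which pairs of capacities on a concept lattice are inner and outer measures along a lattice embedding. Two questions remain open.

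*Combination of evidence.* Section 5 shows that the Dempster-Shafer rule can destroy the admissibility of $(\mathsf{bel}_{\mathsf m},\mathsf{pl}_{\mathsf m})$. One could instead combine distributions on $W$, sending $(f,g)$ and $(f',g')$ to $(f\wedge f',g\vee g')$ and conditioning on $W$. A pair can have several couplings, and we do not know when the outcome is independent of their choice.

*Restricted classes of spaces.* By Proposition 3.7, the representation theorem fails within the variety of modular lattices. It would be useful to know for which lattice varieties it holds.
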